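# Learning a Markov Chain Is as Accurate as Statistical Model Checking, for Every Property

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bazille, Genest, Jegourel and Sun showed that a Discrete Time Markov Chain (DTMC) learned by frequency estimation evaluates one time-to-failure property exactly as well as Monte-Carlo simulation does. We prove that this holds for *every* property, up to a small additive term. Suppose that $n$ traces are observed until termination, and that $m$ states lie on cycles of the observed graph. Then the learned chain satisfies the Okamoto–Chernoff bound for any property, and the Monte-Carlo uniform bounds for any set of properties, with an additional error of at most $9m/n$. This term does not depend on the property, the length of the traces, the number of transitions, the smallest transition probability or the conditioning. Its order is optimal among all learners that output a DTMC on the same states. In particular, all LTL formulas of size $\ell$ over a fixed set of propositions are learned with accuracy $\varepsilon$ from $O(m/\varepsilon+\ell/\varepsilon^2)$ traces. We extend the result to non-terminating systems observed with random resets.

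## 1 Introduction

There are two common ways to analyze a stochastic system from its traces. Statistical Model Checking (SMC) counts the traces that satisfy a property. Learning first compresses the traces into a DTMC, usually by frequency estimation, and then model checks the DTMC. Learning yields a model that can be simulated, composed and queried later. The question is how much accuracy this compression costs, and it has been studied empirically in [18].

Bazille, Genest, Jegourel and Sun [4] studied it through Probably Approximately Correct (PAC) bounds on global behaviors. For a time-to-failure property, they proved that the learned chain returns exactly the Monte-Carlo estimate, so learning costs nothing. Beyond that property, their results are much less favorable. Their bound for CTL assumes that the transition graph is known, and requires every state, however rare, to be visited a number of times quadratic in a conditioning parameter. For LTL, they showed that no bound can be uniform over all formulas.

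There is good reason to expect learning to cost more in general. A chain with $m$ states has about $m^2$ parameters. A run may take a badly estimated transition many times, and a temporal formula can detect this. Learning the distribution of traces in total variation takes $\Omega(m^2/\varepsilon^2)$ traces, since a chain with two layers can encode any distribution on $\Omega(m^2)$ pairs.

We show that the cost is nevertheless only $O(m/\varepsilon)$ additional traces, whatever the properties are. Our contributions are the following.

- In Section 5, we prove the main result. For terminating traces, the error of the learned chain on any set of properties is stochastically controlled by the Monte-Carlo error on that set, plus $9m/n$. This gives one bound covering all LTL formulas, which grows as the square root of the size of the formula.
- In Section 4, we show that no learner producing a DTMC on the same states can avoid a term of order $m/n$.
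- In Section 6, we treat non-terminating systems and Laplace smoothing. The only new kind of error is the probability that an observed path leaves the property unsettled, which SMC also incurs.

The upper bounds follow from a deterministic statement (Theorem 3). Reassemble the observed transitions into $n$ traces in all possible ways, and pick one trace at random. Its distribution is within $9m/n$ of that of the learned chain in total variation.

Sections 2 and 3 give background and related work. Section 7 discusses the scope of the bounds, and Section 8 concludes.

## 2 Background

A DTMC consists of a finite set $S$ of $m$ states, an initial state $s_0$ and a stochastic matrix $A$. A *path* is a finite sequence of states starting in $s_0$, and a *run* is an infinite one. We write $\|P-P'\|=\sup_E|P(E)-P'(E)|$ for the total variation distance. Logarithms are natural.

**Definition 1 (Terminating DTMC).** *Let $T\subseteq S\setminus\{s_0\}$ be a set of absorbing states, called terminal. The DTMC is terminating if it reaches $T$ with probability 1. A trace is a path that ends at its first terminal state.*

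We identify a trace with the run that stays forever in its last state. The time-to-failure setting of [4] is a special case: make the failure state terminal, and redirect the transitions entering $s_0$ to a terminal copy of $s_0$.

### 2.1 PAC-learning for properties

A *property* $\varphi$ is any measurable set of runs, and $\gamma(A,\varphi)$ is its probability in $A$. It need not be regular. Following [4], for a set $\Psi$ of properties we let
$$\mathcal D_\varphi(A,B)=|\gamma(A,\varphi)-\gamma(B,\varphi)|,\qquad \mathcal D_\Psi(A,B)=\sup_{\varphi\in\Psi}\mathcal D_\varphi(A,B).$$
A learned matrix $B$ is $(\varepsilon,\delta)$-*accurate* for $\Psi$ if $\mathbb P(\mathcal D_\Psi(A,B)>\varepsilon)\le\delta$.

LTL formulas are built with $\top,\neg,\wedge,\mathbf X,\mathbf U$ from $p$ atomic propositions, each denoting a set of states. The size $|\varphi|$ is the number of nodes in the syntax tree. Polish notation is a prefix-free code over $p+5$ symbols, so Kraft's inequality gives
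$$\sum_{\varphi\in\mathrm{LTL}}(p+5)^{-|\varphi|}\le1.\tag{1}$$

### 2.2 Monte-Carlo estimation

Let $W=(\omega_1,\dots,\omega_n)$ be a sample of independent traces of a terminating DTMC $A$. The Monte-Carlo estimator $\hat\gamma_W(\varphi)$ is the fraction of traces that satisfy $\varphi$. Its error on $\Psi$ is
$$\mathrm{MC}_n(\Psi)=\sup_{\varphi\in\Psi}|\hat\gamma_W(\varphi)-\gamma(A,\varphi)|.$$

We use two standard facts [5]. First, let $Y$ be either $\pm(\hat\gamma_W(\varphi)-\gamma(A,\varphi))$ or $\mathrm{MC}_n(\Psi)-\mathbb E\,\mathrm{MC}_n(\Psi)$. Then $Y$ is centered and changes by at most $1/n$ when one trace is replaced. The bounded differences inequality gives
$$\mathbb E\,e^{\lambda Y}\le e^{\lambda^2/(8n)}\qquad(\lambda>0).\tag{2}$$
This yields the Okamoto–Chernoff bound $\mathbb P(|\hat\gamma_W(\varphi)-\gamma(A,\varphi)|>x)\le2e^{-2nx^2}$. Second, if $\Psi$ has VC dimension $d\ge1$, then $\mathbb E\,\mathrm{MC}_n(\Psi)=O(\sqrt{d/n})$.

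## 3 Related work

The closest work is [4]. Its proof for time-to-failure replaces the sample by another sample with the same transition frequencies, and this suggested our approach. Its negative result for LTL adapts an argument of Daca et al. [8] and uses formulas of unbounded size, so it is consistent with our bounds.

Minimax rates for estimating the rows of a transition matrix are given in [19]. PAC results for temporal objectives in Markov decision processes [10,15] also go through the accuracy of individual transitions, and their bounds depend polynomially on a time horizon.

Learning and Monte-Carlo have been compared in reinforcement learning, for expected sums of rewards. Singh and Sutton [16] found a case in which they coincide. Grünewälder and Obermayer [11] obtained the optimal unbiased estimator by conditioning Monte-Carlo on the transition counts. We use this Rao–Blackwell step too. They showed that their estimator equals the learned value for acyclic chains, and that the two differ in general when there are cycles. Theorem 3 bounds this difference, for all properties at once.

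Cheikhi and Russo [7] compare asymptotic variances. The preprint [22] compares plug-in estimates with conditional means of first-visit estimators. For discounted rewards and a simulator that can be queried at any state, optimal rates are known [2,14]. In that setting, Kalyanakrishnan et al. [13] analyze the learned model as an average over reassembled samples, and bound the proportion of these that reuse an observation. In our setting a trace of the learned chain can reuse observations with probability close to 1, so we have to show that reuse is hard to detect. To our knowledge, no earlier bound reaches the Monte-Carlo rate for arbitrary path properties of cyclic chains with an overhead linear in $m$.

Our proof also uses classical tools. The last-exit criterion in Lemma 2 is the one behind the BEST theorem [1] and the urn models for Markov exchangeability [9,20]. Zaman [21] used such models to prove a finite de Finetti theorem for stationary sequences. Stam [17] compared sampling with and without replacement from a single urn. Lemma 3 is a variant of the Hellinger-process bounds in [12, Chapter V], proved in the style of Burkholder [6]. The main new estimate is Lemma 4.

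## 4 Problem statement

A *learner* is a possibly randomized map from samples of $n$ traces to DTMCs on $S$. It is not told which property will be checked. We say that it has *offset* $b\ge0$ if its output $B$ satisfies
$$\mathbb P\big(\mathcal D_\varphi(A,B)>x+b\big)\le2e^{-2nx^2}\tag{3}$$
for every terminating $A$ on $S$, every property $\varphi$ and every $x>0$. Offset 0 is exactly the guarantee of SMC. Our problem is to determine the smallest possible offset. We begin with a lower bound.

**Theorem 1.** *Let $k\ge1$, $m=k+2$ and $n\ge1000k$, with one terminal state. Any learner with offset $b$ satisfies*
$$b\ \ge\ \frac{k}{40000\,n}-\frac2{\sqrt n}.$$

An offset matters in (3) only when it exceeds the sampling noise $1/\sqrt n$. Theorem 1 says that order $m/n$ is necessary whenever $m/n$ is large compared with this noise.

*Proof.* The states are $s_0,1,\dots,k$ and a terminal state $\bot$. Let $\eta^2=k/(500n)$ and draw $\sigma\in\{-1,+1\}^k$ uniformly. In $A_\sigma$, state $s_0$ moves to a uniform $i\in\{1,\dots,k\}$. State $i$ loops with probability $p_i=\frac12+\sigma_i\eta$ and otherwise moves to $\bot$. Write $w_i=B(s_0,i)$ and $y_i=B(i,i)$.

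For each sign $\pm$ and each $j\in\{0,1,2\}$, let $\varphi_{\pm,j}$ say that the run first moves to a state $i$ with $\sigma_i=\pm1$ and then loops there for the next $j$ steps. Let $\zeta$ be the largest error of $B$ on these six properties. With $p_\pm=\frac12\pm\eta$,
$$\sum_{i:\sigma_i=\pm1}w_i(y_i-p_\pm)^2=\gamma(B,\varphi_{\pm,2})-2p_\pm\gamma(B,\varphi_{\pm,1})+p_\pm^2\gamma(B,\varphi_{\pm,0}).$$
The right side vanishes when $B$ is replaced by $A_\sigma$, so it is at most $4\zeta$.

Guess $\sigma_i=+1$ if $y_i\ge\frac12$, and $\sigma_i=-1$ otherwise. Let $I$ be the set of indices guessed wrongly. Since $|y_i-p_i|\ge\eta$ on $I$,
$$\eta^2\sum_{i\in I}w_i\le8\zeta.\tag{4}$$

Consider two sign vectors that differ only at $i$. The Kullback–Leibler divergence between the corresponding laws of the sample is the expected number of visits to $i$ times the divergence between the two rows. It is at most
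$$\frac{n}{k(\frac12-\eta)}\cdot\frac{4\eta^2}{\frac14-\eta^2}\le\frac{40\eta^2n}{k}=0.08.$$
By Pinsker's inequality, their total variation distance is at most $0.2$. Each guess is therefore wrong with probability at least $0.4$. Hence $\mathbb E|I|\ge0.4k$ and $\mathbb P(|I|\ge k/5)\ge1/4$.

We may assume $b\le1/20$. Apply (3) with $x=1/20$ to the $2^k$ properties "the first step enters $U$", for $U\subseteq\{1,\dots,k\}$. Except with probability $2^{k+1}e^{-5k}<0.03$, all of them have error at most $1/10$. By (3) again, $\zeta\le b+2/\sqrt n$ except with probability $12e^{-8}<0.01$.

So for some outcome, $\sum_{i\in I}w_i\ge1/10$ and $\zeta\le b+2/\sqrt n$. Then (4) gives $b+2/\sqrt n\ge\eta^2/80$. □

## 5 Learning from terminating traces

In this section we show that frequency estimation has offset at most $9m/n$. The learner needs no knowledge of the transitions.

### 5.1 Frequency estimation of a DTMC

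Let $W$ be any $n$-tuple of traces. Let $n_{st}$ be the number of transitions from $s$ to $t$ in $W$, and let $n_s=\sum_tn_{st}$. Counting arrivals and departures gives
$$n_s=n\,\mathbf 1[s=s_0]+\sum_rn_{rs}\quad(s\notin T),\qquad\sum_{s}\sum_{t\in T}n_{st}=n.\tag{5}$$
The *frequency estimator* is $\hat A_W(s,t)=n_{st}/n_s$ for $n_s>0$. Terminal states stay absorbing. The remaining rows are arbitrary, as these states are unreachable.

The *observed graph* has an edge $(s,t)$ whenever $n_{st}>0$. Let $K$ be the set of states that lie on one of its cycles, self-loops included, and let $m_W=|K|\le m$.

**Lemma 1.** *The chain $\hat A_W$ is terminating. Its trace leaves $s$ on average $n_s/n$ times, and takes the transition $(s,t)$ on average $n_{st}/n$ times. Moreover, for every stochastic matrix $C$ in which the states of $T$ are absorbing, and every property $\varphi$,*
$$\mathcal D_\varphi(\hat A_W,C)\le\frac1n\sum_sn_s\,\|\hat A_W(s,\cdot)-C(s,\cdot)\|.$$

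*Proof.* Every state with $n_s>0$ leads to $T$ in the observed graph, so the chain terminates. The expected numbers of visits to these states are then the unique solution of $d_s=\mathbf 1[s=s_0]+\sum_rd_r\hat A_W(r,s)$. By (5), $d_s=n_s/n$ is a solution.

For the last claim, couple the two chains optimally at each step as long as they agree. Each visit to $s$ separates them with probability $\|\hat A_W(s,\cdot)-C(s,\cdot)\|$. □

### 5.2 PAC bounds for arbitrary properties

We now state the main result.

**Theorem 2.** *Let $\omega_1,\omega_2,\dots$ be independent traces of a terminating DTMC $A$. Write $W_n=(\omega_1,\dots,\omega_n)$, $\hat A_n=\hat A_{W_n}$ and $m_n=m_{W_n}$. Let $n_0\ge1$ and $x>0$.*

*(i) For every property $\varphi$, with probability at least $1-2e^{-2n_0x^2}$,*
$$\mathcal D_\varphi(A,\hat A_n)\le x+\frac{9m_n}{n}\qquad\text{for all }n\ge n_0.$$

*(ii) For every set $\Psi$ of properties, with probability at least $1-e^{-2n_0x^2}$,*
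$$\mathcal D_\Psi(A,\hat A_n)\le\mathbb E\,\mathrm{MC}_{n_0}(\Psi)+x+\frac{9m_n}{n}\qquad\text{for all }n\ge n_0.$$

*(iii) For every $\Psi$, every $n$ and every nondecreasing convex $\Phi:\mathbb R\to\mathbb R$,*
$$\mathbb E\,\Phi\Big(\mathcal D_\Psi(A,\hat A_n)-\frac{9m_n}n\Big)\le\mathbb E\,\Phi\big(\mathrm{MC}_n(\Psi)\big).$$

Applying (i) to each LTL formula with failure probability $\delta(p+5)^{-|\varphi|}$, and summing with (1), gives a bound for the whole logic.

**Corollary 1.** *Fix $n$. With probability at least $1-\delta$, all LTL formulas $\varphi$ simultaneously satisfy*
$$|\gamma(A,\varphi)-\gamma(\hat A_n,\varphi)|\le\sqrt{\frac{|\varphi|\log(p+5)+\log(2/\delta)}{2n}}+\frac{9m_n}n.$$

The size of an automaton for $\varphi$ plays no role. To prove Theorem 2, we introduce a distribution that is close to the learned chain and is also an average of Monte-Carlo estimators.

**Definition 2 (Rearrangement).** *Let $[W]$ be the finite set of $n$-tuples of traces with the same counts $(n_{st})$ as $W$. The rearrangement law $R_W$ is the law of the first trace of a uniformly random element of $[W]$.*

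The set $[W]$ is closed under permuting the traces, so every trace of a uniform element has law $R_W$.

*Example 1.* Let $W=(s_0\bot,\ s_0s_0s_0\bot)$, and let $\varphi$ say that the loop on $s_0$ is taken exactly once. Then $\hat\gamma_W(\varphi)=0$ and $\gamma(\hat A_W,\varphi)=1/4$. The three elements of $[W]$ share the two loops as $(0,2)$, $(1,1)$ and $(2,0)$, so $R_W(\varphi)=1/3$. The exact identity of [4] thus fails for general properties, even after averaging over $[W]$.

**Theorem 3.** *For every $n$-tuple $W$ of traces and every property $\varphi$,*
$$|\gamma(\hat A_W,\varphi)-R_W(\varphi)|\le\frac{9m_W}{n}.$$

*Proof of Theorem 2, assuming Theorem 3.* A sample has probability $\prod_{s,t}A(s,t)^{n_{st}}$. Given its counts, $W_n$ is therefore uniform on $[W_n]$.

Let $\mathcal H_n$ be the $\sigma$-algebra generated by the counts of $W_n$ and by $\omega_{n+1},\omega_{n+2},\dots$. These $\sigma$-algebras decrease with $n$. Given $\mathcal H_n$, each of $\omega_1,\dots,\omega_n$ has law $R_{W_n}$. Hence, for $n\ge n_0$,
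$$R_{W_n}(\varphi)=\mathbb E[\hat\gamma_{W_{n_0}}(\varphi)\mid\mathcal H_n],\qquad\sup_{\varphi\in\Psi}|R_{W_n}(\varphi)-\gamma(A,\varphi)|\le\mathbb E[\mathrm{MC}_{n_0}(\Psi)\mid\mathcal H_n].\tag{6}$$
Taking $n_0=n$, Theorem 3 and Jensen's inequality give (iii).

Let $Y$ be one of the variables in (2), for the sample $W_{n_0}$, and let $\lambda=4n_0x$. Jensen's inequality, and Doob's maximal inequality for the reverse martingale $\mathbb E[e^{\lambda Y}\mid\mathcal H_n]$, give
$$\mathbb P\big(\exists n\ge n_0:\ \mathbb E[Y\mid\mathcal H_n]>x\big)\le e^{-\lambda x}\,\mathbb Ee^{\lambda Y}\le e^{-2n_0x^2}.\tag{7}$$
Statements (i) and (ii) follow from (6), (7) and Theorem 3. □

The next two subsections prove Theorem 3. The sample $W$ is fixed throughout, and $P$ denotes the law of a trace of $\hat A_W$.

### 5.3 Rearranging a sample

At each state $s$, place a deck of $n_s$ distinguishable cards, of which $n_{st}$ carry the label $t$. Given an ordering of every deck, we *deal* $n$ traces as follows. Start in $s_0$. At each step, remove the top card of the current deck and move to its label. On reaching $T$, start the next trace in $s_0$ with the remaining cards.

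The deal never needs a card from an empty deck. Indeed, each visit to $s\notin T$ either starts a trace or uses a card labeled $s$, so by (5) there are at most $n_s$ visits.

Let $G$ be the law of the first trace when the decks are shuffled uniformly and independently. Thus $G$ samples the observed transitions without replacement, while $P$ samples them with replacement.

**Lemma 2.** *Under uniform shuffling, each card is used by the first trace with probability at most $1/n$. Moreover, $\|G-R_W\|\le m_W/n$.*

*Proof.* An $n$-tuple of card sequences can be dealt exactly when each sequence spells a trace and no card is repeated. If it uses $c_s$ cards of deck $s$ in total, its probability is $\prod_s(n_s-c_s)!/n_s!$. The $n$ sequences are therefore exchangeable. They are also disjoint, which proves the first claim.

Call an ordering *complete* if the deal uses all the cards. A complete ordering deals an element of $[W]$, and each element of $[W]$ is dealt by exactly $\prod_{s,t}n_{st}!$ orderings. So $R_W$ is the law of the first trace under a uniform complete ordering.

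Draw an arrow from each $s$ with $n_s>0$ to the label of its bottom card. We claim that an ordering is complete if and only if these arrows form no cycle.

- Suppose that it is complete. An arrow from $s$ leads either to $T$ or to a state whose last card is used strictly later than that of $s$. So there is no cycle.
- Suppose that it is not complete. All $n$ cards with terminal labels have been used. For $t\notin T$, (5) shows that the number of cards left in deck $t$ equals the number of unused cards labeled $t$. If deck $s$ is not exhausted, its bottom card is unused, so its arrow leads to a deck that is not exhausted. Following the arrows produces a cycle.

Every cycle lies in $K$, so completeness depends only on the bottom cards $b=(b_s)_{s\in K}$. Conditionally on $b$, a uniform complete ordering is thus uniform among all orderings with these bottom cards.

Such an ordering can be obtained by shuffling uniformly and then moving each $b_s$ to the bottom of its deck. This leaves the first trace unchanged unless it used one of the $m_W$ cards $b_s$, which has probability at most $m_W/n$. Averaging over $b$ completes the proof. □

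### 5.4 Sampling with and without replacement

It remains to compare $G$ and $P$. Long traces of $P$ may reuse many cards, so we cannot simply couple the cards. We use the likelihood ratio of the traces instead.

Write $X_0,\dots,X_L$ for a trace. In this subsection, $\mathbb E$ refers to $P$, and $\mathbb E_t$ refers to the chain $\hat A_W$ started in $t$.

**Lemma 3.** *Let $P'$ be a law on traces that uses only observed edges. Let $a'_i$ be its distribution of $X_{i+1}$ given $X_0,\dots,X_i$, and let $a_i=\hat A_W(X_i,\cdot)$. Put*
$$v_i=\sum_{t:\,a_i(t)>0}\frac{(a_i'(t)-a_i(t))^2}{a_i(t)},\qquad V=\sum_{i<L}v_i.$$
*Then $\|P-P'\|\le\sqrt3\,\mathbb E\sqrt V$. On histories of $P'$-probability zero, $a'_i$ may be any distribution on the observed successors.*

*Proof.* Let $1+\xi_i=a'_i(X_{i+1})/a_i(X_{i+1})$, with $\xi_i=v_i=0$ for $i\ge L$. Given $X_0,\dots,X_i$, the variable $\xi_i\ge-1$ has mean 0 and variance $v_i$. Let $Z_i=\prod_{h<i}(1+\xi_h)$ and $V_i=\sum_{h<i}v_h$. Then $\|P-P'\|=\mathbb E(1-Z_L)_+$.

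Define $f_q(z)=\sqrt{q+(1-z)_+^2}$. For $q>0$, this function is nonincreasing and its derivative is $q^{-1/2}$-Lipschitz. Hence, for $z\ge0$ and any centered $\xi\ge-1$ of variance $v$,
$$\mathbb Ef_q\big(z(1+\xi)\big)\le f_q(z)+\frac{v}{2\sqrt q}.$$
For $z\le1$, this follows from Taylor's formula. For $z>1$, it follows from the case $z=1$, because $f_q(z(1+\xi))\le f_q(1+\xi)$ and $f_q(z)=f_q(1)$.

When $v_i>0$, apply this with $q=V_{i+1}$, which is determined by $X_0,\dots,X_i$. Both $v_i/(2\sqrt{V_{i+1}})$ and $f_{V_{i+1}}(z)-f_{V_i}(z)$ are at most $\sqrt{V_{i+1}}-\sqrt{V_i}$. When $v_i=0$, neither $Z_i$ nor $V_i$ changes. So $f_{V_i}(Z_i)-2\sqrt{V_i}$ is a supermartingale starting at 0.

Fatou's lemma gives $\mathbb Ef_V(Z_L)\le2\,\mathbb E\sqrt V$, and we may assume that the right side is finite. By convexity of the Euclidean norm,
$$\big(\mathbb E\sqrt V\big)^2+\big(\mathbb E(1-Z_L)_+\big)^2\le\big(\mathbb Ef_V(Z_L)\big)^2\le4\big(\mathbb E\sqrt V\big)^2.\qquad\square$$

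We now measure how unevenly a trace uses each deck. Consider a time $i<L$ with $X_i=s$. Let $j$ be the number of earlier visits to $s$, and let $j_t$ be the number of those visits that were followed by $t$. With $a_t=n_{st}/n_s$, and with sums restricted to $a_t>0$, set
$$\chi_i=\sum_t\frac{(j_t-ja_t)^2}{a_t},\qquad Q=\sum_{i<L}\frac{\chi_i}{n_{X_i}^2}.$$

The expectation of $Q$ can be dominated by rare traces, so Jensen's inequality alone is too weak to bound $\mathbb E\sqrt Q$. We first normalize $Q$ by the share of the decks that the trace consumes.

**Lemma 4.** $\mathbb E\sqrt Q\le\sqrt3\,m_W/n$.

*Proof.* Let $w(s)=1/n_s$ for $s\in K$, and $w(s)=0$ otherwise. Define
$$\Lambda=\sum_{i<L}w(X_i),\qquad\Delta_i=\sum_t\frac{j_t}{a_t},\qquad Q_0=\sum_{i<L}\frac{\Delta_i}{n_{X_i}^2}.$$
Lemma 1 gives $\mathbb E\Lambda=m_W/n$. A state outside $K$ is visited at most once, so it contributes nothing to $Q$ or $Q_0$. In particular, both vanish when $\Lambda=0$, and we set $0/0=0$. We will show that
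$$\mathbb E[Q/\Lambda]\ \le\ 3\,\mathbb E[Q_0/\Lambda]\ \le\ 3m_W/n.\tag{8}$$
The lemma follows, since $(\mathbb E\sqrt Q)^2\le\mathbb E\Lambda\cdot\mathbb E[Q/\Lambda]$ by Cauchy–Schwarz.

*First inequality of (8).* Since $1/\Lambda=\int_0^\infty e^{-\beta\Lambda}d\beta$, it suffices to prove, for every $\beta>0$,
$$\mathbb E[Qe^{-\beta\Lambda}]\le3\,\mathbb E[Q_0e^{-\beta\Lambda}].\tag{9}$$
We compare the contributions of the visits to one state $s\in K$, omitting their common factor $n_s^{-2}$.

Let $\tau_s\ge0$ be the first time at which the chain is in $s$. For each observed successor $t$ of $s$, let
$$r_t=e^{-\beta w(s)}\,\mathbb E_t\Big[\mathbf 1[\tau_s<\infty]\,e^{-\beta\sum_{i<\tau_s}w(X_i)}\Big].$$
Put $\bar r=\sum_ta_tr_t$ and $r_+=\sum_tr_t$. Then $0\le r_t<1$, $\bar r<1$ and $\bar r\le r_+$.

Consider the event that $s$ is visited at least $j+1$ times and that its first $j$ visits are followed by $t_1,\dots,t_j$. By the strong Markov property, the integral of $e^{-\beta\Lambda}$ over this event is
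$$c\prod_{l=1}^ja_{t_l}r_{t_l}.$$
The factor $c$ accounts for the trace before the first visit and from visit $j+1$ onward. It depends on neither $j$ nor the $t_l$.

On this event, at the time $i$ of visit $j+1$, we have $\Delta_i=\sum_l1/a_{t_l}$ and
$$\chi_i=\sum_t\frac{j_t^2}{a_t}-j^2\ \le\ \Delta_i+\sum_{l\ne l'}\Big(\frac{\mathbf 1[t_l=t_{l'}]}{a_{t_l}}-1\Big).$$
Sum first over $t_1,\dots,t_j$ and then over $j$. The terms $\Delta_i$ contribute
$$c\sum_{j\ge1}j\,\bar r^{\,j-1}r_+=\frac{c\,r_+}{(1-\bar r)^2}.$$
Since $\sum_ta_tr_t^2\le\bar r$, the sums over $l\ne l'$ contribute
$$c\sum_{j\ge2}j(j-1)\,\bar r^{\,j-2}\Big(\sum_ta_tr_t^2-\bar r^2\Big)\le\frac{2c\,\bar r(1-\bar r)}{(1-\bar r)^3}\le\frac{2c\,r_+}{(1-\bar r)^2}.$$
This is at most twice the previous contribution, which proves (9).

*Second inequality of (8).* Charging each term of $\Delta_i$ to the earlier visit that created it gives
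$$Q_0=\sum_{h<L}\frac1{n_{X_hX_{h+1}}}\sum_{h<i<L}\mathbf 1[X_i=X_h]\,w(X_i).$$
Let $\Lambda_s=\sum_{i<L}\mathbf 1[X_i=s]\,w(s)$, so that $\sum_s\Lambda_s=\Lambda$. In the term of $Q_0/\Lambda$ with index $h$, bound the denominator below by $\sum_{h<i<L}w(X_i)$, and apply the Markov property at time $h+1$. By Lemma 1, the transition $(s,t)$ is taken $n_{st}/n$ times on average. The factors $n_{st}$ cancel, and we obtain
$$\mathbb E[Q_0/\Lambda]\le\frac1n\sum_t\ \sum_{s:\,n_{st}>0}\mathbb E_t[\Lambda_s/\Lambda].$$
For each $t$, the inner sum is at most 1. It is zero unless $t$ can reach one of its predecessors in the observed graph, that is, unless $t\in K$. The right side is therefore at most $m_W/n$. □

The last step is where the $m^2$ transitions disappear: all the transitions entering one state contribute at most $1/n$ together.

*Proof of Theorem 3.* Under $G$, the trace moves from $s$ to $t$ with probability $(n_{st}-j_t)/(n_s-j)$. Let $G'$ use this rule whenever $j\le n_s/2$ and $j_t\le n_{st}$ for all $t$, and use $\hat A_W(s,\cdot)$ otherwise. The first rule is used a bounded number of times, so $G'$ terminates with probability 1.

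The laws $G$ and $G'$ can be coupled to agree unless the trace of $G$ visits some $s\in K$ more than $n_s/2$ times. By Lemma 2, that trace visits $s$ at most $n_s/n$ times on average. Markov's inequality and a union bound give $\|G-G'\|\le2m_W/n$.

Next, apply Lemma 3 to $P'=G'$. Since
$$\frac{n_{st}-j_t}{n_s-j}-a_t=\frac{ja_t-j_t}{n_s-j},$$
we have $v_i\le4\chi_i/n_{X_i}^2$ at every step, and so $V\le4Q$. Lemmas 3 and 4 give $\|P-G'\|\le6m_W/n$. Together with Lemma 2,
$$\|P-R_W\|\le\|P-G'\|+\|G'-G\|+\|G-R_W\|\le(6+2+1)\frac{m_W}n.\qquad\square$$

### 5.5 Algorithm

Theorem 2 holds for all $n\ge n_0$ at once, and $m_n$ is read from the strongly connected components of the observed graph. This gives a stopping rule that needs to know neither $m$ nor the properties. It needs only their number.

**Algorithm 1.** *Input:* $\varepsilon$, $\delta$ and the cardinality of a finite set $\Psi$.

1. Sample $n_0=\lceil2\varepsilon^{-2}\log(2|\Psi|/\delta)\rceil$ traces, forming $W$.
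2. While $W$ has fewer than $18m_W/\varepsilon$ traces, add a trace and update $m_W$.
3. Output $\hat A_W$.

**Corollary 2.** *Algorithm 1 is $(\varepsilon,\delta)$-accurate for $\Psi$ and uses at most $\max(n_0,\lceil18m/\varepsilon\rceil)$ traces. If $\Psi$ has VC dimension $d\ge1$, the same holds for a suitable $n_0=O((d+\log(1/\delta))/\varepsilon^2)$.*

*Proof.* When the algorithm stops, $9m_n/n\le\varepsilon/2$. For finite $\Psi$, use Theorem 2(i) with $x=\varepsilon/2$ and a union bound. For VC dimension $d$, use Theorem 2(ii) with $x=\varepsilon/4$, taking $n_0$ large enough that $\mathbb E\,\mathrm{MC}_{n_0}(\Psi)\le\varepsilon/4$ and $e^{-2n_0x^2}\le\delta$. □

## 6 Learning non-terminating systems

Let $A$ now be an arbitrary DTMC on $m$ states. Before each step, we reset the system to $s_0$ with a fixed probability $\rho\in(0,1)$. We collect $n$ paths in this way.

### 6.1 Resets and Laplace smoothing

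For a stochastic matrix $C$ and a vector $\kappa\in[0,1]^S$, define a chain $C^\kappa$ with a new terminal state $\bot$ by
$$C^\kappa(s,\bot)=\kappa_s,\qquad C^\kappa(s,t)=(1-\kappa_s)\,C(s,t)\quad(t\in S).$$
We write $C^\rho$ when every entry of $\kappa$ equals $\rho$. Our sample $W$ consists of $n$ independent traces of $A^\rho$. Its counts $n_s$ include the resets, so the number of actual transitions observed from $s$ is $n_s'=n_s-n_{s\bot}$.

Prior knowledge is represented by a set $\mathcal C$ of stochastic matrices that contains $A$. An estimate $B$ is *admissible* if $B\in\mathcal C$ and $B(s,t)\ge n_{st}/(n'_s+1)$ for all $s,t\in S$. There are two main cases.

- With no prior knowledge, $\mathcal C$ contains all stochastic matrices. The frequency estimator $n_{st}/n'_s$, completed arbitrarily where $n'_s=0$, is admissible.
- If the transition graph is known, $\mathcal C$ contains the matrices with that graph. Let $k_s$ be the number of successors of $s$. Laplace smoothing, $B(s,t)=(n_{st}+\alpha_s)/(n'_s+k_s\alpha_s)$ on the edges, is admissible for any $0<\alpha_s\le1/k_s$.

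**Definition 3 (Settling).** *A path settles $\varphi$ positively (resp. negatively) if, for every $C\in\mathcal C$, the path continued according to $C$ satisfies $\varphi$ with probability 1 (resp. 0). We write $u_\rho(\varphi)$ for the probability that a sampled path does not settle $\varphi$, and $u^H(\varphi)$ for the probability that the first $H$ transitions of a run of $A$ do not settle $\varphi$.*

When the graph is known and $\varphi$ is $\omega$-regular, these quantities tend to 0 as $\rho\to0$ and $H\to\infty$. Indeed, in the product with a deterministic Rabin automaton, a run almost surely enters a bottom strongly connected component. This determines the verdict in a way that depends only on the graph [3, Section 10.3]. The recurrence time of [15] is a related notion.

### 6.2 PAC bounds for infinite runs

**Theorem 4.** *Let $B$ be an admissible estimate computed from $n$ sampled paths.*

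*(i) For every property $\varphi$ and every $x>0$,*
$$\mathbb P\Big(\mathcal D_\varphi(A,B)>x+\frac{10m}n+u_\rho(\varphi)\Big)\le2e^{-2nx^2}.$$

*(ii) Let $\rho=1/(H+1)$ for an integer $H\ge1$, so that $nH$ transitions are observed on average. For every finite $\Psi$, with probability at least $1-\delta$, all $\varphi\in\Psi$ satisfy*
$$\mathcal D_\varphi(A,B)\le12\sqrt{\frac{m+\log(4|\Psi|/\delta)}{n}}+u^H(\varphi).$$

*Proof.* Let $\hat A_W$ be the frequency estimator on $S\cup\{\bot\}$. Set $\kappa_s=n_{s\bot}/n_s$, with $\kappa_s=1$ if $n_s=0$. For $n_s>0$, admissibility gives
$$\|\hat A_W(s,\cdot)-B^\kappa(s,\cdot)\|\le\frac{n'_s}{n_s}\cdot\frac1{n'_s+1}\le\frac1{n_s}.$$
We also have $\|B^\kappa(s,\cdot)-B^\rho(s,\cdot)\|=|\kappa_s-\rho|$. Let $M=\sum_s|n_{s\bot}-\rho n_s|$. By Lemma 1 and Theorem 3, every set $E$ of traces satisfies
$$|\gamma(B^\kappa,E)-R_W(E)|\le\frac{10m}n,\qquad|\gamma(B^\rho,E)-R_W(E)|\le\frac{10m+M}n.\tag{10}$$
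By (6) and (7), every fixed $E$ also satisfies
$$\mathbb P\big(R_W(E)<\gamma(A^\rho,E)-x\big)\le e^{-2nx^2}.\tag{11}$$

(i) Let $E_+$ and $E_-$ be the sets of traces whose part before $\bot$ settles $\varphi$ positively and negatively. Take any $C\in\mathcal C$ and any vector $\kappa'$. Run $C$ forever, tossing the reset coins without acting on them. The path up to the first successful toss, followed by $\bot$, is distributed as a run of $C^{\kappa'}$, and the continuation of that path follows $C$. Hence
$$\gamma(C^{\kappa'},E_+)\le\gamma(C,\varphi)\le1-\gamma(C^{\kappa'},E_-).$$
For $(C,\kappa')=(A,\rho)$, this interval has length $u_\rho(\varphi)$. By (10) and (11), except with probability $2e^{-2nx^2}$, the interval for $(B,\kappa)$ extends beyond it by at most $x+10m/n$ on each side. This proves (i).

(ii) Let $\theta=\sqrt{(m+\log(4|\Psi|/\delta))/n}$. We may assume $\theta\le1/12$.

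We first bound $M$. Fix $\sigma\in\{-1,1\}^S$. The quantity $M_\sigma=\sum_s\sigma_s(n_{s\bot}-\rho n_s)$ is a sum over all $N=\sum_sn_s$ tosses of the reset coin. Each term is conditionally centered, is at most 1 in absolute value, and has conditional variance at most $\rho$. Since $e^y\le1+y+y^2$ for $|y|\le1$, optional stopping for nonnegative supermartingales gives
$$\mathbb E\exp(\theta M_\sigma-\theta^2\rho N)\le1.$$
Now $M=\max_\sigma M_\sigma$. Except with probability $2^me^{-n\theta^2}\le\delta/4$, we therefore have $\theta M\le\theta^2\rho N+n\theta^2$. Since $\sum_sn_{s\bot}=n$, we also have $\rho N\le n+M$. It follows that $M/n\le2\theta/(1-\theta)\le2.2\,\theta$.

For $\varphi\in\Psi$, let $F_\pm$ be the events that the first $H$ transitions settle $\varphi$ positively and negatively. Let $F'_\pm$ be the sets of traces that make at least $H$ transitions before the reset and whose first $H$ transitions satisfy $F_\pm$. For every stochastic matrix $C$,
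$$\gamma(C^\rho,F'_\pm)=(1-\rho)^H\gamma(C,F_\pm),\qquad\text{where }(1-\rho)^H\ge1/e.$$

Apply (11) with $x=\theta$ to these $2|\Psi|$ sets of traces. The total failure probability is at most $\delta/2$. Using (10) and $10m/n\le10\theta^2\le\theta$, we obtain
$$\gamma(B,F_\pm)\ge\gamma(A,F_\pm)-e\,(\theta+\theta+2.2\,\theta)\ge\gamma(A,F_\pm)-12\,\theta.$$
Finally, $\gamma(C,F_+)\le\gamma(C,\varphi)\le1-\gamma(C,F_-)$ for both $C=A$ and $C=B$, and this interval has length $u^H(\varphi)$ for $C=A$. □

## 7 Discussion

The table lists the number of terminating traces that suffice for $(\varepsilon,\delta)$-accuracy, up to constant factors. The number $p$ of propositions is fixed.

| Properties | SMC | Frequency estimation |
|---|---|---|
| One time-to-failure property | $\log(1/\delta)/\varepsilon^2$ | the same [4] |
| One arbitrary property | $\log(1/\delta)/\varepsilon^2$ | the same $+\ m/\varepsilon$ |
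| All LTL formulas of size at most $\ell$ | $(\ell+\log(1/\delta))/\varepsilon^2$ | the same $+\ m/\varepsilon$ |
| A set of VC dimension $d$ | $(d+\log(1/\delta))/\varepsilon^2$ | the same $+\ m/\varepsilon$ |

The constants are moderate. For $\varepsilon=0.01$ and $\delta=0.001$, the Okamoto–Chernoff bound asks for about 38,000 traces. By Theorem 2(i), 128,000 traces give the same guarantee for the learned chain, for any property of any terminating system with 64 states.

Rare states, a difficulty left open in [4], need no special treatment, since none of our bounds requires any given state to be visited. In a non-terminating system, they matter only when they delay the settling of the property. This effect is captured by $u_\rho(\varphi)$, which can itself be estimated by counting the unsettled paths.

Suppose that the LTL formulas of interest have size at most $\ell$ and are each settled within $H$ steps with probability $1-\varepsilon/2$. Theorem 4(ii) then learns all of them from $O(H(m+\ell+\log(1/\delta))/\varepsilon^2)$ observed transitions on average. The same applies to CTL with a known graph, for which $\log|\Psi|=O(m)$.

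The results have three limits. First, the traces must end at terminal states or at memoryless resets. We do not cover rules that depend on the history, such as stopping at a fixed length or at the first repeated state. Second, we do not know whether the term $\sqrt{m/n}$ in Theorem 4(ii) can be reduced to $m/n$. Third, the bounds are informative only when the number of traces exceeds a constant multiple of the number of observed cyclic states. We have not evaluated them experimentally.

## 8 Conclusion

A DTMC learned by frequency estimation from $n$ terminating traces inherits the Okamoto–Chernoff and uniform convergence guarantees of Monte-Carlo estimation, for arbitrary properties, up to an additive error of $9m/n$. No learner that outputs a DTMC on the same states can improve the order of this term in the range where it exceeds the sampling noise. Keeping a model in place of the traces thus costs $O(m/\varepsilon)$ additional traces, independently of the logic and of the conditioning of the system. Extending this comparison to history-dependent stopping rules and to Markov decision processes remains open.
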